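\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A short proof of the indirect stabilization of coupled wave equations with a time-delayed damping, under geometric control of the coupling region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two wave equations coupled through their velocities in a bounded $C^2$ domain. The first one carries a localized damping and a weaker time-delayed damping. We give a short proof that the energy decays exponentially if the coupling coefficient is Lipschitz and does not vanish on the closure of a part of the damping region that satisfies the geometric control condition. This is the stability theorem of Moumni, Mehdaoui, Salhi and Tilioua, with one correction. Their statement imposes geometric control only on the damping region. The two versions agree in dimension one, and we show that the uncorrected one is false in every higher dimension. The proof reduces the system to a scalar wave equation by means of one Green's formula and Plancherel's theorem. It uses no earlier result on coupled systems.
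\end{abstract}

\section{Introduction}\label{intro}

A localized damping stabilizes the wave equation exponentially when every ray of geometrical optics reaches the damping region within a fixed time \cite{BLR}. This is the geometric control condition (GCC). Two variants of the problem have received much attention. In the first, part of the feedback acts with a delay. Nicaise and Pignotti \cite{NP} showed that exponential decay persists if the delayed part is weaker than the instantaneous one. In the second, the damping acts on one equation of a system and reaches the other only through the coupling. For couplings by velocities, see \cite{AWY,KMTW} under multiplier conditions and \cite{GKMW,AKL} under the GCC.

Moumni, Mehdaoui, Salhi and Tilioua \cite{MMST} combined the two variants in the system
\begin{equation}\label{system}
\begin{cases}
u_{tt}-\Delta u+b(x)y_t+a(x)\left[\mu_1u_t(x,t)+\mu_2u_t(x,t-\tau)\right]=0, & \text{in }\Omega\times(0,\infty),\\
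y_{tt}-\Delta y-b(x)u_t=0, & \text{in }\Omega\times(0,\infty),\\
u=y=0, & \text{on }\partial\Omega\times(0,\infty),\\
(u,u_t,y,y_t)|_{t=0}=(u_0,u_1,y_0,y_1), & \text{in }\Omega,\\
u_t=f_0, & \text{in }\Omega\times(-\tau,0).
\end{cases}
\end{equation}
Here $\Omega\subset\mathbb R^n$, $n\ge1$, is bounded, open, connected and of class $C^2$, and $\mu_1,\mu_2,\tau>0$. The function $a\in L^\infty(\Omega)$ is nonnegative, with $a\ge a_0>0$ a.e.\ in an open set $\omega\subset\Omega$. The function $b\in W^{1,\infty}(\Omega)\subset C(\overline\Omega)$ is real, and there is a nonempty open set $\omega_b$, the coupling region, such that
\begin{equation}\label{condb}
\omega_b\subset\omega\qquad\text{and}\qquad b(x)\ne0\ \text{ for all }x\in\overline{\omega_b}.
\end{equation}

The main theorem of \cite{MMST}, Theorem 3.2 there, asserts exponential decay when $\mu_2<\mu_1$ and $\omega$ satisfies the GCC. This statement needs a correction: \emph{the GCC has to be imposed on $\omega_b$}. Its proof quotes an observability inequality from \cite{GKMW}, which requires the GCC for the coupling region, and applies it with a small ball as that region. If $n=1$, every nonempty open set satisfies the GCC and nothing changes. If $n\ge2$, the statement as printed is false, even for $\omega=\Omega$ (Section~\ref{section4}). We prove the corrected statement, Theorem~\ref{main}, with no other added assumption. In particular, $b$ may be large, may change sign, and need not vanish outside $\omega$.

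Let us compare our argument with the earlier one. Gerbi, Kassem, Mortada and Wehbe \cite{GKMW} first stabilize the system without delay. They use the scalar theorem of \cite{BLR}, the strong stability theorem of \cite{KMTW}, the Huang--Pr\"uss criterion, and a contradiction argument in eight lemmas. A theorem of Haraux converts this into observability of the conservative system, and \cite{MMST} returns to a decay estimate by splitting the solution. As written, the argument of \cite{GKMW} also uses that $b$ has one sign and vanishes outside the damping region (see Lemmas 3.4 and 3.6 of the arXiv version). Both restrictions are explicit in the related result of Ayechi and Khenissi quoted in \cite[Theorem 3.2]{AKL}.

We go directly from the scalar equation to the decay. At a fixed time frequency, $u+iy$ and $u-iy$ solve scalar equations, so both are observed from the coupling region. One Green's formula removes $y$ from the observation. Plancherel's theorem then bounds the time integral of the energy by its initial value. We quote two results: the scalar observability theorem, in the form for $C^2$ boundaries and Lipschitz perturbations due to Burq, Dehman and Le Rousseau \cite{BDL1}, and elliptic unique continuation. Under the two restrictions just mentioned, the proof becomes shorter still (Remark~\ref{special}).

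Several ingredients come from earlier work. The energy and its dissipation are those of \cite{NP,MMST}. Testing each equation against the other unknown is the usual device of indirect stabilization \cite{AWY,GKMW}. The change of unknowns $u\pm iy$ is classical; the rotation along rays that underlies it is described in \cite[Remark 3.4]{AKL}. The passage between stationary and time-dependent estimates follows \cite{BZ,Miller}. Adding a variable in order to absorb a potential into the metric goes back to Eisenhart \cite{Eis}.

Section~\ref{section2} fixes the class of solutions, Section~\ref{section3} proves the decay, and Section~\ref{section4} gives the counterexample. The appendix checks that a standard compactness property of rays holds for $C^2$ boundaries.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of the complex space $L^2(\Omega)$, and $\|\cdot\|_O$ for the norm of $L^2(O\cap\Omega)$. Constants $C$ may change from line to line. They never depend on the solution or on the frequency $\lambda$.

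\section{Well-posedness}\label{section2}

Let $(u_0,u_1,y_0,y_1)\in(H_0^1(\Omega)\times L^2(\Omega))^2$ and $f_0\in L^2(\Omega\times(-\tau,0))$ be real. On $[0,\tau]$ the delayed term is a known $L^2$ source, and the other velocity terms are a bounded perturbation of the generator of the wave group. Applying Duhamel's formula on $[0,\tau]$, $[\tau,2\tau]$, and so on, we obtain a unique solution of System \eqref{system} with
$$
u,y\in C([0,\infty);H_0^1(\Omega))\cap C^1([0,\infty);L^2(\Omega)).
$$
Its forward time translates are again solutions. Each component solves a wave equation with a source that is locally $L^2$ in time, so the usual energy identity holds.

\section{Stability result}\label{section3}

As in \cite{MMST}, the energy is
$$
E(t)=E_S(t)+\frac{\xi}{2\tau}\int_{t-\tau}^t\int_\Omega a\,u_t^2(x,s)\,dx\,ds,
$$
where $E_S=\frac12\left(\|u_t\|^2+\|\nabla u\|^2+\|y_t\|^2+\|\nabla y\|^2\right)$, and we assume
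\begin{equation}\label{condmu}
\mu_2<\mu_1,\qquad \tau\mu_2<\xi<\tau(2\mu_1-\mu_2).
\end{equation}
Put $u_t^\tau(t)=u_t(t-\tau)$, and let $f=a(\mu_1u_t+\mu_2u_t^\tau)$ be the feedback term.

\begin{lemma}\label{dissipation}
Under \eqref{condmu}, the energy is nonincreasing and
\begin{equation}\label{diss}
\int_0^\infty\left(\|f\|^2+\|u_t\|_\omega^2+E-E_S\right)dt\le CE(0).
\end{equation}
\end{lemma}

\begin{proof}
The coupling terms cancel in the energy identity. Hence, for a.e.\ $t$,
$$
E'=-\int_\Omega a\left[\Big(\mu_1-\frac{\xi}{2\tau}\Big)u_t^2+\mu_2u_tu_t^\tau+\frac{\xi}{2\tau}(u_t^\tau)^2\right]dx\le-\delta D,
$$
where $D=\int_\Omega a\,[u_t^2+(u_t^\tau)^2]\,dx$ and $\delta=\min\{\mu_1-\frac{\xi}{2\tau},\frac{\xi}{2\tau}\}-\frac{\mu_2}{2}>0$. Thus $\int_0^\infty D\,dt\le E(0)/\delta$. Finally, $\|f\|^2+\|u_t\|_\omega^2\le CD$, and Fubini's theorem gives $\int_0^\infty(E-E_S)\,dt\le\frac\xi2\int_0^\infty D\,dt$.
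\end{proof}

We turn to the geometry. A \emph{ray} is a generalized geodesic of Melrose and Sj\"ostrand, travelled at unit speed; the definition is recalled in the appendix. A relatively open set $G\subset\overline\Omega$ satisfies the GCC if there is $T_0$ such that every ray meets $G$ at some time in $[0,T_0]$. The same definition applies on a compact manifold with boundary. An open subset of $\Omega$ satisfies the GCC if it equals $G\cap\Omega$ for such a $G$. This convention includes the usual boundary collars.

The following result on the scalar wave equation is the theorem of \cite{BLR} in its low regularity form.

\begin{theorem}[Burq, Dehman and Le Rousseau \cite{BDL1}]\label{obs}
Let $M$ be a compact connected $C^2$ manifold with boundary, with a $C^1$ metric $g_0$. Let $W$ be an open subset of $M$ satisfying the GCC for $g_0$. If a Lipschitz metric $g$ and a Lipschitz weight $\kappa$ are close enough to $g_0$ and $1$ in $W^{1,\infty}$, then there are $T,C>0$ such that
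\begin{equation}\label{obsineq}
\|\nabla w(0)\|_{L^2(M)}^2+\|w_t(0)\|_{L^2(M)}^2\le C\int_0^T\left(\|w_t\|_{L^2(W)}^2+\|h\|_{L^2(M)}^2\right)dt
\end{equation}
for every finite energy solution of $w_{tt}-\kappa^{-1}\operatorname{div}_g(\kappa\nabla_gw)=h$, $w|_{\partial M}=0$.
\end{theorem}

The quoted result is the case $h=0$; its counterpart without boundary is \cite[Theorem 1.12]{BDL0}. The general case follows by subtracting the solution with source $h$ and zero data, whose energy on $[0,T]$ is at most $C\int_0^T\|h\|_{L^2(M)}^2\,dt$. We need no uniformity of $C$ in $(\kappa,g)$.

We first put this in stationary form. For $\lambda\in\mathbb R$, set
$$
L=-\Delta-\lambda^2,\qquad |v|_\lambda=\|\nabla v\|+\|\lambda v\|,\qquad \mathcal D=\{v\in H_0^1(\Omega):\Delta v\in L^2(\Omega)\}.
$$

\begin{lemma}\label{scalar}
If a relatively open set $O\subset\overline\Omega$ satisfies the GCC, then
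\begin{equation}\label{scalarest}
|v|_\lambda\le C\left(\|(L\pm\lambda b)v\|+\|\lambda v\|_O\right)\qquad\text{for all }\lambda\in\mathbb R,\ v\in\mathcal D.
\end{equation}
\end{lemma}

\begin{proof}
Since $b$ may be replaced by $-b$, it suffices to treat $\lambda\ge0$ and the sign $+$.

\underline{Large $\lambda$.} We add a variable $z\in\mathbb T=\mathbb R/2\mathbb Z$. In the flat cylinder $M=\overline\Omega\times\mathbb T$, the set
$$
W=(O\times\mathbb T)\cup(\overline\Omega\times(1,2))
$$
satisfies the GCC. Indeed, a ray of $M$ has the form $(x(\alpha t),z_0+\beta t)$, where $x$ is a ray of $\overline\Omega$ and $\alpha^2+\beta^2=1$, and one of $|\alpha|,|\beta|$ exceeds $1/2$. Fix $\varepsilon>0$ so small that Theorem~\ref{obs} applies to $g=dx^2+(1+\varepsilon b)^{-1}dz^2$ and $\kappa=(1+\varepsilon b)^{1/2}$. The corresponding equation is
$$
w_{tt}-\Delta w-(1+\varepsilon b(x))\,w_{zz}=h.
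$$
Fix a real $\phi\in C_c^\infty(0,1)$ with $\int\phi^2=1$, and take, for $0\le z<2$,
$$
w=e^{i\Lambda t+ikz}\phi(z)v(x),\qquad k=\sqrt{\lambda/\varepsilon},\qquad \Lambda=\sqrt{\lambda^2+k^2}.
$$
Then
$$
h=e^{i\Lambda t+ikz}\left[\phi\,(L+\lambda b)v-(1+\varepsilon b)(2ik\phi'+\phi'')v\right].
$$
Since $\phi=0$ on $(1,2)$ and $\lambda\le\Lambda\le\lambda+k$, inequality \eqref{obsineq} gives
$$
|v|_\lambda\le C\left(\|(L+\lambda b)v\|+\|\lambda v\|_O+(1+\sqrt\lambda)\|v\|\right).
$$
The left side absorbs the last term when $\lambda$ exceeds some $\lambda_0$.

\underline{Bounded $\lambda$.} If \eqref{scalarest} fails on $[0,\lambda_0]$, there are $\lambda_j\to\lambda$ and $v_j\in\mathcal D$ with $\|\nabla v_j\|=1$ for which its right side tends to $0$. Along a subsequence, $v_j$ converges in $L^2$. Then so does $\Delta v_j$, and hence $v_j$ converges in $H_0^1$ to some $v\ne0$. The limit satisfies $-\Delta v=(\lambda^2-\lambda b)v$, which forces $\lambda\ne0$. Therefore $v=0$ on $O\cap\Omega$. But an $H^1$ solution of $\Delta v=pv$, with $p\in L^\infty$, that vanishes on a nonempty open subset of the connected set $\Omega$ is zero \cite[Section 17.2]{Hor}. This is a contradiction.
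\end{proof}

The next lemma shows that observing the first component is enough.

\begin{lemma}\label{coupled}
Assume \eqref{condb} and that $\omega_b$ satisfies the GCC. If $\lambda\in\mathbb R$ and $U,Y\in\mathcal D$ solve
\begin{equation}\label{stationary}
LU+i\lambda bY=F_1,\qquad LY-i\lambda bU=F_2,
\end{equation}
then $|U|_\lambda+|Y|_\lambda\le C\left(\|F_1\|+\|F_2\|+\|\lambda U\|_\omega\right)$.
\end{lemma}

\begin{proof}
Write $\omega_b=G\cap\Omega$, where $G\subset\overline{\omega_b}$ satisfies the GCC. Since the rays form a compact family, some relatively open $O$ with $\overline O\subset G$ still satisfies the GCC (Lemma~\ref{shrink}). Choose $\eta\in C^\infty(\overline\Omega)$, nonnegative and compactly supported in $G$, with $\eta|b|\ge1$ on $O$. Put $\chi=\eta\operatorname{sgn}b$. This function is smooth, because $\operatorname{sgn}b$ is locally constant on $G$. It satisfies $\chi b\ge\mathbf 1_O$, and it vanishes with all its derivatives on $\Omega\setminus\omega$.

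Let $N=|U|_\lambda+|Y|_\lambda$ and $R=\|F_1\|+\|F_2\|+\|\lambda U\|_\omega$. System \eqref{stationary} says that
$$
(L\pm\lambda b)(U\pm iY)=F_1\pm iF_2,
$$
so Lemma~\ref{scalar} yields
\begin{equation}\label{both}
N\le C\left(R+\|\lambda Y\|_O\right).
\end{equation}
By \eqref{stationary}, Green's formula $(LU,\chi Y)=(U,L(\chi Y))$ reads
\begin{equation}\label{green}
i\lambda\int_\Omega\chi b\,|Y|^2dx=(F_1,\chi Y)-\left(U,\ \chi F_2+i\lambda\chi bU-2\nabla\chi\cdot\nabla Y-Y\Delta\chi\right).
\end{equation}
The last inner product is an integral over $\omega$. Multiplying by $\lambda$ and using Poincar\'e's inequality, we get $\|\lambda Y\|_O^2\le CR(R+N)$. With \eqref{both}, this gives $N^2\le CR(R+N)$, and so $N\le CR$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume \eqref{condb} and \eqref{condmu}, and let $\omega_b$ satisfy the GCC, which is automatic if $n=1$. Then there are $K,\tilde\mu>0$ such that every solution of System \eqref{system} satisfies
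\begin{equation}\label{decay}
E(t)\le Ke^{-\tilde\mu t}E(0),\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
For $T>0$, take $\theta\in C_c^\infty(0,T+2)$ equal to $1$ on $[1,T+1]$, with $\theta,\theta',\theta''$ bounded independently of $T$. No constant below depends on $T$. The functions $\tilde u=\theta u$ and $\tilde y=\theta y$ solve, on $\Omega\times\mathbb R$,
$$
\begin{aligned}
\tilde u_{tt}-\Delta\tilde u+b\tilde y_t&=g_1:=2\theta'u_t+\theta''u+b\theta'y-\theta f,\\
\tilde y_{tt}-\Delta\tilde y-b\tilde u_t&=g_2:=2\theta'y_t+\theta''y-b\theta'u.
\end{aligned}
$$
The derivatives of $\theta$ are supported in two intervals of length one, and $E_S(t)\le E(0)$. So Poincar\'e's inequality and \eqref{diss} give
$$
\int_{\mathbb R}\left(\|g_1\|^2+\|g_2\|^2+\|\tilde u_t\|_\omega^2\right)dt\le CE(0).
$$
For each $\lambda$, the Fourier transforms $U=\int e^{-i\lambda t}\tilde u\,dt$ and $Y=\int e^{-i\lambda t}\tilde y\,dt$ lie in $H_0^1(\Omega)$ and solve \eqref{stationary} with $F_j=\widehat g_j(\lambda)\in L^2(\Omega)$. In particular, they lie in $\mathcal D$. Square the estimate of Lemma~\ref{coupled} and integrate in $\lambda$. By Plancherel's theorem,
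$$
\int_1^{T+1}E_S\,dt\le C\int_{\mathbb R}\left(\|g_1\|^2+\|g_2\|^2+\|\tilde u_t\|_\omega^2\right)dt\le CE(0).
$$
Adding the bound on $E-E_S$ from \eqref{diss}, we find a constant $C_*>0$ such that
$$
T\,E(T+1)\le\int_1^{T+1}E\,dt\le C_*E(0).
$$
For $T=eC_*$ this reads $E(T+1)\le e^{-1}E(0)$. Applying it to the time translates of the solution gives \eqref{decay} with $K=e$ and $\tilde\mu=1/(T+1)$.
\end{proof}

\begin{remark}\label{special}
Suppose in addition that $b\ge0$ and that $b=0$ outside $\omega$. Then Lemma~\ref{scalar} and the appendix are not needed, and observability of the ordinary wave equation in $\Omega$ suffices. Indeed, \eqref{obsineq} on $M=\overline\Omega$ with $w=e^{i\lambda t}v$ gives $|v|_\lambda\le C(\|Lv\|+\|\lambda v\|_{\omega_b})$ for all $\lambda$. Applied to $U$ and $Y$, this yields $N\le C(R+\|\lambda\sqrt b\,Y\|)$. Identity \eqref{green} with $\chi=1$ yields $\|\lambda\sqrt b\,Y\|^2\le CR(R+N)$, and Lemma~\ref{coupled} follows.
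\end{remark}

\section{Necessity of a geometric condition on the coupling region}\label{section4}

However large the damping region is, exponential decay forces free waves to be observable through $b$.

\begin{proposition}\label{necessary}
Assume \eqref{condmu}. If \eqref{decay} holds for all solutions, then there are $T,C>0$ such that
\begin{equation}\label{freeobs}
\|\nabla\varphi(0)\|+\|\varphi_t(0)\|\le C\int_0^T\|b\varphi_t\|\,dt
\end{equation}
for every real finite energy solution of $\varphi_{tt}=\Delta\varphi$, $\varphi|_{\partial\Omega}=0$.
\end{proposition}

\begin{proof}
Let $(u,y)$ solve System \eqref{system} with data $(0,0,\varphi(0),\varphi_t(0))$ and $f_0=0$. Then $(u,y-\varphi)$ has zero data and solves the same system with the source $-b\varphi_t$ in the first equation. By the computation in Lemma~\ref{dissipation}, its energy $\tilde E$ satisfies $\tilde E'\le\|b\varphi_t\|(2\tilde E)^{1/2}$. The energy of $(0,\varphi)$ equals $E(0)$ at all times. Choosing $T$ with $Ke^{-\tilde\mu T}\le1/4$, we obtain
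$$
E(0)^{1/2}\le E(T)^{1/2}+\tilde E(T)^{1/2}\le\tfrac12E(0)^{1/2}+\int_0^T\|b\varphi_t\|\,dt,
$$
which gives \eqref{freeobs}.
\end{proof}

Condition \eqref{condb} allows $b$ to be supported in an arbitrarily small neighbourhood of $\overline{\omega_b}$. A decay theorem valid for all such $b$ therefore requires free waves to be observable from each of these neighbourhoods. The GCC for $\omega$ does not ensure this.

\begin{proposition}\label{counter}
Let $n\ge2$, let $\omega=\Omega=B(0,1)$ and $a=1$, and assume \eqref{condmu}. Let $b\in C_c^\infty(B(0,1/2))$ equal $1$ on $\omega_b=B(0,1/4)$. Then \eqref{condb} holds and $\omega$ satisfies the GCC, but there are no $K,\tilde\mu>0$ for which \eqref{decay} holds for all solutions.
\end{proposition}

\begin{proof}
Only the last claim needs proof. We use the classical whispering gallery modes. Let $r=|x|$, let $S_m$ be a real spherical harmonic of degree $m$, and put $\ell_m=m(m+n-2)$. Let $e_m$ minimize $\|\nabla e\|$ among the functions $e=\psi(r)S_m(x/r)\in H_0^1(\Omega)$ with $\|e\|=1$. It is a Dirichlet eigenfunction, with eigenvalue $\lambda_m^2$. Comparison with a fixed profile $\psi$ supported in $(\rho,1)$, where $0<\rho<1$, gives
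$$
\ell_m\int_\Omega r^{-2}e_m^2\,dx\le\lambda_m^2\le C_\rho+\rho^{-2}\ell_m.
$$
Letting $m\to\infty$ and then $\rho\to1$, we see that $\int_\Omega(r^{-2}-1)e_m^2\,dx\to0$. Hence $\|be_m\|\to0$, and the waves $\varphi=\lambda_m^{-1}\sin(\lambda_mt)\,e_m$ violate \eqref{freeobs}.
\end{proof}

\appendix
\section{Compactness of the family of rays}

For smooth boundaries, the fact proved here is classical \cite[Section 24.3]{Hor}. We include a proof because $\partial\Omega$ is only $C^2$.

Let $d\in C^2(\overline\Omega)$ be positive in $\Omega$ and equal to the distance to $\partial\Omega$ near $\partial\Omega$. For a Lipschitz curve $x:\mathbb R\to\overline\Omega$, put $h=d(x)$ and $q=\nabla^2d(x)(\dot x,\dot x)$. In the flat case, the definition of a ray \cite{Hor,BDL2} reads as follows. There is a set $B$ of isolated times at which $x$ meets $\partial\Omega$ transversally and is reflected specularly. On $\mathbb R\setminus B$, the velocity $\dot x$ is a differentiable unit vector, with
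\begin{equation}\label{ray}
\ddot x=0\ \text{ if }x\in\Omega,\qquad \ddot x=\max(-q,0)\,\nabla d(x)\ \text{ if }x\in\partial\Omega.
\end{equation}

\begin{lemma}\label{shrink}
The rays form a compact set for locally uniform convergence. Consequently, if a relatively open set $G\subset\overline\Omega$ satisfies the GCC, so does some relatively open $O$ with $\overline O\subset G$.
\end{lemma}

\begin{proof}
We claim that the rays are exactly the Lipschitz curves in $\overline\Omega$ such that
\begin{equation}\label{bounce}
|\dot x|=1\ \text{a.e.},\qquad \ddot x=\nabla d(x)\,m\ \text{ for a Radon measure }m\ge0\text{ with }hm=0.
\end{equation}

Consider a ray near $\partial\Omega$. The function $\dot x-\dot h\nabla d(x)$ is continuous, $\dot h$ has only upward jumps, and both have bounded derivatives off the countable set $B$. So the first is Lipschitz and $\dot h+Ct$ is nondecreasing. Thus $\dot x$ has locally bounded variation. Being differentiable off a countable set, it has no continuous singular part, and \eqref{bounce} follows.

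Conversely, \eqref{bounce} gives $\ddot h=m+q$. At a zero of $h$, the one-sided velocities are unit vectors with the same tangential part, and $\dot h_-\le0\le\dot h_+$. Hence $\dot h_+=-\dot h_-$ there, and so
$$
(\dot h^2)'=(\dot h_++\dot h_-)(m+q)=2q\dot h.
$$
A zero with $\dot h_+>0$ is an isolated specular reflection. At any other zero, say $t=0$, both $\dot x$ and $q$ are continuous. The last identity gives first $\dot h=O(t)$ and then $\dot h^2=2q(0)h+o(t^2)$. If $q(0)\le0$, then $\dot h=o(t)$, so $\int_0^tdm=-q(0)t+o(t)$. If $q(0)>0$, then $h$ is strictly convex near $0$, so $m=0$ near $0$. In both cases \eqref{ray} holds, which proves the claim.

Since $\ddot h=m+q$, we have $m([s,t])\le C(1+t-s)$ for all rays. By Helly's theorem, any sequence of rays has a subsequence along which $x$ converges locally uniformly, $\dot x$ a.e., and $m$ vaguely. Condition \eqref{bounce} passes to the limit, which proves compactness.

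Finally, let $T_0$ be a control time for $G$, and let $O_j=\{x\in\overline\Omega:\operatorname{dist}(x,\overline\Omega\setminus G)>1/j\}$. If every $O_j$ were avoided on $[0,T_0]$ by some ray, a limit of these rays would avoid $G$ on $[0,T_0]$. So some $O_j$ satisfies the GCC.
\end{proof}

\end{document}
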